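\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
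\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}

\title{Cyclic Kaczmarz methods with momentum for consistent tensor equations: the optimally weighted rate up to a sharp $\log^2$ factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For consistent tensor linear equations with t-product and $m$ horizontal slices, the rate of the residual-based Kaczmarz method depends on how the slices are weighted. A cyclic Kaczmarz sweep needs no weights, but can be slower by a factor of order $m$. It is shown that momentum inside the sweep almost removes this gap. A deterministic sweep with $m$ projections and $m-1$ averaging steps is constructed. For every ordering, and without spectral information, it achieves the error decrease guaranteed for the best weighted residual-based step up to a factor $O(\log^2m)$. Among all sweeps that project once onto each slice and combine the corrections with coefficients depending only on $m$, the smallest possible factor is exactly the squared norm of triangular truncation, which is $(\pi^{-1}\ln m+O(1))^2$. For such sweeps that never increase the error, a loss of order $\log^2m$ is unavoidable in the asymptotic rate as well. The $O(\log^2m)$ bound extends to exact cyclic block minimization of a smooth convex function plus a separable convex term, where the benchmark is the guaranteed decrease of a proximal gradient step in the best block norm.
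\end{abstract}

\section{Introduction}\label{sec1}

The problem studied here is the consistent tensor linear system
\begin{equation}\label{eq:sys}
\A*\X=\B,
\end{equation}
where $\A\in\R^{m\times n_2\times n_3}$, $\X\in\R^{n_2\times\ell\times n_3}$, $\B\in\R^{m\times\ell\times n_3}$, and $*$ is the t-product of Kilmer and Martin \cite{KM}. Ordinary linear systems form the case $n_3=\ell=1$.

Kaczmarz methods for \eqref{eq:sys} are of two kinds. Slice-action methods project onto one horizontal slice at a time, in random \cite{MM} or cyclic order; see also \cite{WSHX}. Residual-based methods combine the slices into one surrogate hyperplane. Ji, Sun and Yin \cite{JSY} formed this hyperplane from the residual, proved a rate of Kantorovich type, added heavy ball momentum, and observed a clear advantage over slice-action methods. They also noted that every other weighting yields another method, and greedy weightings were then studied in \cite{LSSY}. The weighting can change the rate by a large factor, and a good one is costly to find. For matrices, the randomized algorithm of \cite{JLMSST} uses $\widetilde O(\kappa_*^3)$ matrix-vector products, where $\kappa_*$ is the smallest condition number attainable by row scaling.

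A cyclic sweep does not depend on the scaling at all, and for dense data its cost is of the order of one residual. Its weakness is known from the work of Sun and Ye \cite{SY}: cyclic exact minimization can be slower than the gradient method by a factor of order $m$. Tight bounds for the classical sweep are given in \cite{YD}. The loss becomes logarithmic for \emph{given} weights if the steps are shortened according to the largest eigenvalue of the weighted system \cite{GO,OZ,SH}, but then the weights must be chosen again. For general convex functions, exact alternating minimization is competitive with the gradient method when there are two blocks \cite{Beck}, while the bounds of \cite{HWRL} for $m$ blocks grow polynomially in $m$.

In this paper, a single cyclic sweep is shown to compete with all weightings at once. The sweep uses exact slice projections and, after each dyadic group of slices, moves slightly back towards the point where the group began. It loses only a factor $O(\log^2m)$ against the guaranteed decrease of the best weighted residual-based step (Theorem \ref{thm:main}). Next, the loss of every one-pass sweep with fixed momentum coefficients is computed, and its minimum is found to be exactly the squared norm of triangular truncation (Theorem \ref{thm:exact}). In comparison, the loss is $m$ for the classical sweep and of order $\sqrt m$ for the best fixed relaxation parameters. The order $\log^2m$ remains necessary for the asymptotic rate if the sweep never increases the error (Theorem \ref{thm:asym}). Finally, the upper bound is extended to exact block minimization of composite convex functions (Theorem \ref{thm:convex}). Random sampling of rows already gives rates at least as good in expectation \cite{MM,LW}; the contribution here is a deterministic guarantee for every prescribed order.

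Several ingredients have earlier sources. Dyadic splitting of partial sums is the Rademacher--Menshov argument, and triangular truncation is the source of the logarithms in \cite{GO,OZ,SH}. Here these tools are used to design the iteration. The tree and square-root factorizations of the summation matrix are familiar in private counting \cite{DNPR,FHU}. Nested compositions and averages belong to the framework of \cite{RZ}, one-pass schemes with triangular coefficients appear in resolvent splitting \cite{MT}, and the acceleration of a symmetrized sweep by conjugate gradients is due to Bj\"orck and Elfving \cite{BE}.

The notation is fixed in Section \ref{sec2}. The methods are constructed and analyzed in Section \ref{sec3}. Section \ref{sec4} compares them with existing methods on examples that can be computed in closed form, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

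This section collects the required facts about the t-product, weighted residual-based steps and triangular truncation.

Tensors are written in calligraphic letters. Throughout, $m\ge2$, $\A\ne0$, $[m]=\{1,\dots,m\}$, and $\one$ is the vector of ones. For the tensors $\A$, $\B$, $\cC$ and $\cR$, the subscript $i$ means the $i$th \emph{horizontal} slice, for instance $\A_i=\A_{i,:,:}$.

\begin{definition}[t-product \cite{KM}]
Let $\mathrm{unfold}(\X)$ stack the frontal slices of $\X$, let $\mathrm{fold}$ be the inverse operation, and let $\mathrm{bcirc}(\A)$ be the block circulant matrix with first block column $\mathrm{unfold}(\A)$. Then
\[
\A*\X=\mathrm{fold}\big(\mathrm{bcirc}(\A)\,\mathrm{unfold}(\X)\big).
\]
\end{definition}

The transpose $\A^T$, the Moore--Penrose inverse $\A^\dagger$ and the norm $\|\A\|_2$ correspond to those of $\mathrm{bcirc}(\A)$. The entrywise inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. Put
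\[
V=\{\A^T*\Y:\Y\in\R^{m\times\ell\times n_3}\},\qquad \X_*=\A^\dagger*\B\in V.
\]
The error and the residual at $\X$ are $\E=\X_*-\X$ and $\cR=\B-\A*\X$. The errors at $\X_+$ and $\X_k$ are $\E_+$ and $\E_k$. The tensor $\cP_i=\A_i^\dagger*\A_i$ acts as an orthogonal projector, and
\[
\X+\A_i^\dagger*(\B_i-\A_i*\X)=\X+\cP_i*\E
\]
is the orthogonal projection of $\X$ onto the solutions of the $i$th slice equation.

\begin{definition}[admissible weight]
A tensor $\W\in\R^{m\times m\times n_3}$ is an admissible weight if its frontal slices are diagonal and $\|\W*\A\|_2\le1$. The optimally weighted condition number $\kappa_*$ is defined by
\[
\kappa_*^{-1}=\sup_{\W\ \mathrm{admissible}}\ \min_{\E\in V,\ \|\E\|_F=1}\|\W*\A*\E\|_F .
\]
\end{definition}

Such a weight multiplies each horizontal slice by its own tube. It can therefore scale or discard the slices separately at each Fourier frequency. In particular, $\kappa_*$ is at most the ratio of the extreme nonzero singular values of $\mathrm{bcirc}(\A)$.

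If $\W*\cR\neq0$, the residual-based step of \cite{JSY} for $\W*\A*\X=\W*\B$ reads
\[
\X_+=\X+\frac{\langle\eta,\cR\rangle}{\|\A^T*\eta\|_F^2}\,\A^T*\eta,\qquad \eta=\W^T*\W*\cR .
\]
For admissible $\W$ it satisfies
\begin{equation}\label{eq:guar}
\|\E\|_F^2-\|\E_+\|_F^2=\frac{\|\W*\cR\|_F^4}{\|\A^T*\eta\|_F^2}\ge\|\W*\cR\|_F^2 .
\end{equation}
The right-hand side is called the \emph{guaranteed decrease}; the actual decrease can be larger. If $\W$ is fixed and $\W*\A$ is injective on $V$ with condition number $\kappa$, then \cite[Theorem 3.1]{JSY} bounds the factor of the squared error by $1-q$, where
\begin{equation}\label{eq:q}
q=\frac{4\kappa^2}{(1+\kappa^2)^2}\le\frac4{\kappa_*^2}.
\end{equation}
The decrease $\|\cP_i*\E\|_F^2$ of a Kaczmarz--Motzkin step also has the form $\|\W*\cR\|_F^2$, with the single nonzero tube $((\A_i*\A_i^T)^\dagger)^{1/2}$.

\begin{definition}[triangular truncation constant]\label{def:tau}
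The number $\tau_m$ is the minimum of $\max_i\|f_i\|_2\,\max_k\|v_k\|_2$ over Euclidean vectors $f_1,\dots,f_m,v_1,\dots,v_m$ such that $\langle f_i,v_k\rangle=1$ for $i\ge k$ and $\langle f_i,v_k\rangle=0$ for $i<k$.
\end{definition}

Projection onto the span of the $v_k$ and compactness show that the minimum is attained in $\R^m$. By the factorization theorem for Schur multipliers \cite[Chapter 8]{Paulsen}, $\tau_m$ is the norm, with respect to the spectral norm, of the map that keeps the lower triangle of an $m\times m$ matrix. Its growth is known.

\begin{lemma}[Mathias \cite{Mathias}; see also \cite{ACN}]\label{lem:tau}
As $m\to\infty$, $\tau_m=\pi^{-1}\ln m+O(1)$.
\end{lemma}

\section{Cyclic tensor Kaczmarz methods with momentum}\label{sec3}

A classical sweep is slow when many short projections add up to a long displacement, because it gains only the sum of their squared lengths. Averaging the two ends of such a run gains a multiple of the squared length of the whole displacement. This suggests a small amount of averaging at every scale. Put
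\[
d=\lceil\log_2m\rceil,\qquad \theta=\frac d{d+1},\qquad C_m=\mathrm e\,(d+1)^2 .
\]
The resulting method is $\X_{k+1}=\mathrm{Sweep}([m],\X_k)$, with the following recursion.

\begin{algorithm}[!htbp]
\caption{Dyadic Kaczmarz sweep, $\mathrm{Sweep}(J,\X)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an interval $J\subseteq[m]$ and a tensor $\X$.
\IF{$J=\{i\}$}
\STATE \textbf{Output}: $\X+\A_i^\dagger*(\B_i-\A_i*\X)$.
\ELSE
\STATE Split $J$ into its first $\lceil|J|/2\rceil$ indices $J'$ and the rest $J''$.
\STATE Compute $\Y=\mathrm{Sweep}(J'',\mathrm{Sweep}(J',\X))$.
\STATE \textbf{Output}: $\Y-(1-\theta)(\Y-\X)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

The last step is a momentum step with a small negative coefficient. One sweep makes $m$ projections and $m-1$ convex combinations and keeps at most $d$ earlier iterates. For dense data in the Fourier domain, each of these operations costs $O(n_2\ell n_3)$, so a sweep has the same order of cost as one residual-based step.

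The intervals in the recursion form a binary tree of height $d$. For one sweep, denote the input and output at node $J$ by $\inp_J$ and $\outp_J$. The analysis rests on two properties of this tree.

\begin{lemma}\label{lem:tree}
\emph{(i)} For each $i$ there is a family $\Gamma_i$ of at most $d+1$ nodes such that, for every vector-valued map $g$,
\[
g(\outp_{\{i\}})-g(\inp_{[m]})=\sum_{J\in\Gamma_i}\big(g(\outp_J)-g(\inp_J)\big).
\]
\emph{(ii)} Let $\beta_J\ge0$, $\nu_i\ge0$ and $\delta_J$ satisfy
\[
\delta_{\{i\}}\ge\beta_{\{i\}}+\nu_i,\qquad
\delta_J\ge\theta(\delta_{J'}+\delta_{J''})+(1-\theta)\beta_J
\]
at the leaves and the internal nodes, respectively. Then
\[
(d+1)\sum_J\beta_J+\sum_i\nu_i\le C_m\,\delta_{[m]} .
\]
\end{lemma}

\begin{proof}
At an internal node, $\inp_{J'}=\inp_J$ and $\inp_{J''}=\outp_{J'}$. Let $\Gamma_i$ consist of $\{i\}$ and the left siblings of the right children on the path from the root to $\{i\}$. The sum in (i) then telescopes. Unfolding the inequalities in (ii) gives
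\[
\delta_{[m]}\ge\theta^d(1-\theta)\sum_J\beta_J+\theta^d\sum_i\nu_i .
\]
Since $\theta^d\ge1/\mathrm e$ and $1-\theta=1/(d+1)$, the claim follows.
\end{proof}

The convergence of the dyadic sweep can now be stated.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be consistent, with its slices in any order, and let $\X_+=\mathrm{Sweep}([m],\X)$. Then, for every $\X$ and every admissible weight $\W$,
\begin{equation}\label{eq:main}
\|\W*\cR\|_F^2\le C_m\big(\|\E\|_F^2-\|\E_+\|_F^2\big).
\end{equation}
Consequently, if $\X_0\in V$, the iterates satisfy
\begin{equation}\label{eq:rate}
\|\X_k-\X_*\|_F^2\le\Big(1-\frac1{C_m\kappa_*^2}\Big)^k\|\X_0-\X_*\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
\cS_J=\outp_J-\inp_J,\qquad \beta_J=\|\cS_J\|_F^2,\qquad
\delta_J=\|\X_*-\inp_J\|_F^2-\|\X_*-\outp_J\|_F^2 .
\]
At a leaf, $\delta_J=\beta_J$ because the step is an orthogonal projection. At an internal node, the identity
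\[
\|(1-\theta)a+\theta b\|^2=(1-\theta)\|a\|^2+\theta\|b\|^2-\theta(1-\theta)\|a-b\|^2
\]
with $a=\X_*-\inp_J$ and $b=\X_*-\outp_{J''}$ gives
\[
\delta_J=\theta(\delta_{J'}+\delta_{J''})+\frac{1-\theta}{\theta}\,\beta_J .
\]
Thus Lemma \ref{lem:tree}(ii) applies with $\nu_i=0$.

The tensor $\outp_{\{i\}}$ solves the $i$th slice equation. By Lemma \ref{lem:tree}(i),
\[
\cR_i=\A_i*(\outp_{\{i\}}-\X)=\sum_{J\in\Gamma_i}\A_i*\cS_J .
\]
Let $\cC=\W*\A$. Since $\W$ acts on each horizontal slice separately and $\|\cC\|_2\le1$,
\begin{align*}
\|\W*\cR\|_F^2
&=\sum_i\Big\|\sum_{J\in\Gamma_i}\cC_i*\cS_J\Big\|_F^2
\le(d+1)\sum_J\sum_i\|\cC_i*\cS_J\|_F^2\\
&=(d+1)\sum_J\|\cC*\cS_J\|_F^2
\le(d+1)\sum_J\beta_J\le C_m\delta_{[m]} .
\end{align*}
This is \eqref{eq:main}. All corrections lie in $V$, so $\X_0\in V$ implies $\E_k\in V$. Taking the supremum over $\W$ in \eqref{eq:main} yields \eqref{eq:rate}.
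\end{proof}

The weight in \eqref{eq:main} may depend on $\X$, so the comparison includes the guaranteed decrease of every greedy selection of slices. By \eqref{eq:q}, the factor in \eqref{eq:rate} is at most $1-q/(4C_m)$ for every fixed weighting. Moreover, the sweep is affine, so it can be accelerated as in \cite{BE}.

\begin{corollary}\label{cor:cg}
Let \eqref{eq:sys} be consistent and $\varrho=\sqrt{C_m}\,\kappa_*$. With $2k+2$ forward or reversed dyadic sweeps, and without knowledge of $\kappa_*$, the conjugate gradient method produces $\X_k$ such that
\[
\|\X_k-\X_*\|_F\le2\varrho\,\mathrm e^{-2k/\varrho}\,\|\X_*\|_F .
\]
\end{corollary}

\begin{proof}
The error maps on $V$ obey $T_{\{i\}}=I-\cP_i$ and $T_J=(1-\theta)I+\theta T_{J''}T_{J'}$. Hence the adjoint of $T=T_{[m]}$ is the error map of the sweep that visits $J''$ before $J'$ at every node. By Theorem \ref{thm:main}, the self-adjoint operator $S=I-T^*T$ has its spectrum in $[\varrho^{-2},1]$.

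A forward sweep followed by a reversed sweep maps $\X$ to $\X+S(\X_*-\X)$. Starting from zero gives $S\X_*$, and the same two sweeps with $\B=0$ allow $S$ to be applied to any tensor in $V$. Apply conjugate gradients to $S\X=S\X_*$ from zero. The standard bound for the relative error in the $S$-norm is $2((\varrho-1)/(\varrho+1))^k\le2\mathrm e^{-2k/\varrho}$. Passing to the Frobenius norm costs at most a factor $\varrho$.
\end{proof}

It is natural to ask whether a different use of momentum can remove the logarithms. Let $H=(h_{ij})\in\R^{m\times m}$ be unit lower triangular and let $\omega\in\R^m$, both independent of the system. The \emph{sweep with coefficients} $(H,\omega)$ is
\begin{equation}\label{eq:gen}
\begin{gathered}
\Y_i=\X+\sum_{j<i}h_{ij}\cG_j,\qquad
\cG_i=\A_i^\dagger*(\B_i-\A_i*\Y_i),\qquad i=1,\dots,m,\\
\X_+=\X+\sum_{i=1}^m\omega_i\cG_i .
\end{gathered}
\end{equation}
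This class contains the classical and relaxed sweeps, Cimmino's method, Algorithm \ref{alg}, and heavy ball sweeps with prescribed parameters whose momentum is reset after each sweep.

\begin{definition}[loss]
The loss $K(H,\omega)$ is the smallest $K\in(0,\infty)$ such that
\[
\|\W*\cR\|_F^2\le K\big(\|\E\|_F^2-\|\E_+\|_F^2\big)
\]
for all consistent systems with $m$ slices, all $\X$ and all admissible $\W$. It is infinite if no such $K$ exists.
\end{definition}

A sweep of loss $K$ satisfies \eqref{eq:rate} with $K$ in place of $C_m$. To compute the loss, set
\[
L=\mathrm{diag}(\omega)H^{-1},\qquad c=L^T\one,\qquad Q=L+L^T-cc^T .
\]
Let $\Delta$ be the $m\times m$ lower triangular matrix of ones, let $s_k$ be its $k$th column, and put $t_k=c^Ts_k$. Note that $s_1=\one$.

\begin{lemma}\label{lem:energy}
Let $\cU_i=\sum_{j\le i}h_{ij}\cG_j$. Then $\cR_i=\A_i*\cU_i$ and
\begin{equation}\label{eq:energy}
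\|\E\|_F^2-\|\E_+\|_F^2=\sum_{i,j}Q_{ij}\langle\cU_i,\cU_j\rangle .
\end{equation}
Furthermore,
\begin{equation}\label{eq:step}
s_k^TQs_k=2t_k-t_k^2\le1,\qquad k\in[m].
\end{equation}
\end{lemma}

\begin{proof}
The tensor $\X+\cU_i=\Y_i+\cG_i$ solves the $i$th slice equation. Hence $\cR_i=\A_i*\cU_i$ and $\cP_i*\E=\cP_i*\cU_i$. As $\cG_i=\cP_i*\cG_i$, it follows that $\langle\E,\cG_i\rangle=\langle\cU_i,\cG_i\rangle$. By the definition of $L$,
\[
\omega_i\cG_i=\sum_jL_{ij}\cU_j,\qquad \E_+=\E-\sum_i\omega_i\cG_i=\E-\sum_jc_j\cU_j .
\]
Therefore
\[
\|\E\|_F^2-\|\E_+\|_F^2=2\sum_{i,j}L_{ij}\langle\cU_i,\cU_j\rangle-\Big\|\sum_jc_j\cU_j\Big\|_F^2,
\]
which is \eqref{eq:energy}. For any lower triangular $L$, the first $k-1$ entries of $Ls_k$ vanish, so
\begin{equation}\label{eq:causal}
s_k^TLs_k=\one^TLs_k .
\end{equation}
The right-hand side is $t_k$, and \eqref{eq:step} follows.
\end{proof}

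The next lemma shows that nearly parallel lines in the plane test the form $Q$ in every direction. For $u\in\R^m$, let $A(u,\varepsilon)$ be the $m\times2$ matrix with rows $a_i^T=(\sin\varepsilon u_i,\cos\varepsilon u_i)$, regarded as a tensor with $n_3=1$.

\begin{lemma}\label{lem:plane}
Fix $(H,\omega)$ and $u$. For the system $A(u,\varepsilon)x=0$ and the error $\E=(1,0)^T$, as $\varepsilon\to0$,
\[
\cU_i=\varepsilon u_i(0,1)^T+O(\varepsilon^2),\qquad
\|\E\|_F^2-\|\E_+\|_F^2=\varepsilon^2u^TQu+O(\varepsilon^3).
\]
If $0<\varepsilon|u_i-u_j|\le\pi/2$, then $\kappa_*^{-1}\ge\varepsilon|u_i-u_j|/2$.
\end{lemma}

\begin{proof}
Write $\cG_j=g_ja_j$. The identity $\cR_i=\A_i*\cU_i$ becomes
\[
\sin\varepsilon u_i=\sum_{j\le i}h_{ij}g_j\cos\big(\varepsilon(u_i-u_j)\big),
\]
so $g=\varepsilon H^{-1}u+O(\varepsilon^3)$. This gives the expansion of $\cU_i$, and \eqref{eq:energy} gives that of the decrease. Finally, retain only rows $i$ and $j$, with equal weights. They meet at the angle $\phi=\varepsilon|u_i-u_j|$, and their Gram matrix has eigenvalues $1\pm\cos\phi$. Hence $\kappa_*^{-1}\ge\tan(\phi/2)\ge\phi/2$.
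\end{proof}

These two lemmas determine the best possible sweep.

\begin{theorem}\label{thm:exact}
The loss of the sweep \eqref{eq:gen} is finite if and only if $Q$ is positive definite, and in that case
\begin{equation}\label{eq:loss}
K(H,\omega)=\max_i\,(Q^{-1})_{ii}.
\end{equation}
Moreover, for every $m\ge2$,
\[
\min_{H,\omega}K(H,\omega)=\tau_m^2 .
\]
In particular, the smallest loss is $(\pi^{-1}\ln m+O(1))^2$.
\end{theorem}

\begin{proof}
Let $Q$ be positive definite, and write $Q^{-1}=FF^T$ with $F$ square. Define tensors $\Z_k$ by $\cU_i=\sum_kF_{ik}\Z_k$. Since $F^TQF=I$, the decrease \eqref{eq:energy} equals $\sum_k\|\Z_k\|_F^2$. With $\cC=\W*\A$, the Cauchy--Schwarz inequality gives
\[
\|\W*\cR\|_F^2=\sum_i\|\cC_i*\cU_i\|_F^2
\le\sum_i(Q^{-1})_{ii}\sum_k\|\cC_i*\Z_k\|_F^2
\le\max_i(Q^{-1})_{ii}\sum_k\|\Z_k\|_F^2 .
\]
Conversely, let the loss $K$ be finite. Apply its definition to the system of Lemma \ref{lem:plane}, with weight one on row $i$ and zero elsewhere. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ yields
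\[
u_i^2\le K\,u^TQu\qquad\text{for all }u\in\R^m,\ i\in[m].
\]
Thus $Q$ is positive definite. Taking for $u$ the $i$th column of $Q^{-1}$ gives $K\ge(Q^{-1})_{ii}$, which proves \eqref{eq:loss}.

For a sweep of finite loss $K$, let $f_i$ be the $i$th column of $Q^{-1/2}$ and let $v_k=Q^{1/2}s_k$. Then $\langle f_i,v_k\rangle=\Delta_{ik}$. Also $\|f_i\|_2^2\le K$ by \eqref{eq:loss}, and $\|v_k\|_2\le1$ by \eqref{eq:step}. Hence $K\ge\tau_m^2$.

It remains to attain this value. Choose square matrices with $\Delta=FG$, such that the rows of $F$ have norm at most $\tau_m$ and the columns of $G$ have norm at most one. Put $\widehat Q=(FF^T)^{-1}$. Since $F^{-1}s_k$ is the $k$th column of $G$, it holds that $s_k^T\widehat Qs_k\le1$. Define
\[
\hat t_k=1-\big(1-s_k^T\widehat Qs_k\big)^{1/2},\qquad \hat c=\Delta^{-T}\hat t,
\]
so that $s_k^T\widehat Qs_k=2\hat t_k-\hat t_k^2$ and $\hat c^Ts_k=\hat t_k$. Let $L$ be the lower triangular matrix with
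\[
L+L^T=\widehat Q+\hat c\hat c^T .
\]
Its diagonal is positive. Therefore $\omega_i=L_{ii}$ and $H=L^{-1}\mathrm{diag}(\omega)$ define a sweep whose associated matrix is $L$. By \eqref{eq:causal},
\[
c^Ts_k=s_k^TLs_k=\tfrac12\big(s_k^T\widehat Qs_k+\hat t_k^2\big)=\hat t_k=\hat c^Ts_k .
\]
The $s_k$ form a basis, so $c=\hat c$ and $Q=\widehat Q$. By \eqref{eq:loss}, the loss is $\max_i(FF^T)_{ii}\le\tau_m^2$. The last assertion follows from Lemma \ref{lem:tau}.
\end{proof}

The proof turns any square factorization of $\Delta$ into a sweep. For instance, $\Delta$ is the square of the lower triangular Toeplitz matrix with $k$th subdiagonal $4^{-k}\binom{2k}{k}$ \cite{FHU}. These entries are at most $(\pi k)^{-1/2}$ for $k\ge1$. After rescaling the two factors, this gives explicit coefficients with loss at most $(1+(1+\ln m)/\pi)^2$. A direct implementation of \eqref{eq:gen} stores all $m$ corrections, whereas Algorithm \ref{alg} reaches the optimal order with logarithmic storage.

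The loss concerns a single sweep from an arbitrary point. The same order is necessary even when only the asymptotic rate is of interest.

\begin{theorem}\label{thm:asym}
Suppose that a sweep \eqref{eq:gen} never increases $\|\E\|_F$. Suppose also that, for some $K>0$ and every consistent system with $m$ slices, the spectral radius of its error map $T$ on $V$ satisfies
\[
\rho(T)^2\le1-\frac1{K\kappa_*^2}.
\]
Then $K\ge(1-o(1))\ln^2m/(36\pi^2)$, where the term $o(1)$ depends only on $m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:plane}, $Q$ is positive semidefinite, so $t_k\in[0,2]$ by \eqref{eq:step}. Let $T(\varepsilon)$ be the $2\times2$ error matrix for $A(u,\varepsilon)$. For $\varepsilon=0$ all rows equal $(0,1)$, every $\cU_i$ is the projection of $\E$ onto the second axis, and $T(0)=\mathrm{diag}(1,1-t_1)$. For this system $V$ is the second axis and $\kappa_*=1$. Hence $(1-t_1)^2\le1-1/K$, which implies
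\[
K\ge1,\qquad t_1\ge\frac1{2K}.
\]

Now let $c^Tu=0$. For $\E=(1,0)^T$, Lemma \ref{lem:plane} gives $\sum_jc_j\cU_j=O(\varepsilon^2)$, so $T_{21}(\varepsilon)=O(\varepsilon^2)$. By smoothness, $T_{12}(\varepsilon)=O(\varepsilon)$. The eigenvalue $\zeta$ that tends to one satisfies $(\zeta-T_{11})(\zeta-T_{22})=T_{12}T_{21}$, and $\zeta-T_{22}\to t_1>0$. Therefore $\zeta=T_{11}+O(\varepsilon^3)$ and
\[
\zeta^2=\|\E_+\|_F^2+O(\varepsilon^3)=1-\varepsilon^2u^TQu+O(\varepsilon^3).
\]
If $u_i\ne u_j$, then $V=\R^2$ for small $\varepsilon>0$. The hypothesis and the bound on $\kappa_*$ in Lemma \ref{lem:plane} yield
\begin{equation}\label{eq:osc}
(u_i-u_j)^2\le4K\,u^TQu\qquad\text{whenever }c^Tu=0 .
\end{equation}
For $u_i=u_j$ this holds trivially.

Divide $[0,2]$ into $\lceil4K\rceil\le5K$ equal intervals, each of length at most $t_1$. One of them contains $t_{k_0},\dots,t_{k_N}$ for indices $k_0<\dots<k_N$ with $N+1\ge m/(5K)$. For $j=1,\dots,N$ put
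\[
w_j=s_{k_j}-s_{k_0}-\frac{t_{k_j}-t_{k_0}}{t_1}\,s_1 .
\]
Then $c^Tw_j=0$, and $\|Q^{1/2}w_j\|_2\le3$ by \eqref{eq:step}. By \eqref{eq:osc}, the functional $Q^{1/2}u\mapsto u_{k_i}-u_{k_0}$ is well defined on $\{Q^{1/2}u:c^Tu=0\}$. It is represented by a vector $f_i$ with $\|f_i\|_2\le2\sqrt K$. For $1\le i,j\le N$, the number $\langle f_i,Q^{1/2}w_j\rangle$ is one if $i\ge j$ and zero otherwise. Thus $\tau_N\le6\sqrt K$ whenever $N\ge1$.

If $K\ge\ln^2m$, there is nothing to prove. Otherwise $N\ge m/(5\ln^2m)-1$, and Lemma \ref{lem:tau} completes the proof.
\end{proof}

The same sweeps can be compared with the randomized tensor Kaczmarz method when the order is free. Let $\lambda$ be the smallest eigenvalue of $\M=\sum_i\cP_i$ on $V$. If the error is a corresponding eigenvector, then $m$ uniformly sampled projections multiply its mean by $(1-\lambda/m)^m$. They therefore remove at most the fraction $\min\{1,2\lambda\}$ of the squared error in expectation. The next result comes within a factor $4K$ of this on every system. Random permutations without momentum are studied in \cite{RPCD}.

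\begin{theorem}\label{thm:random}
Let \eqref{eq:sys} be consistent and $\X\in V$. If a sweep of finite loss $K$ is applied after a uniformly random permutation of the slices, then
\[
\mathbb E\|\E_+\|_F^2\le\Big(1-\frac{\min\{1,\lambda/2\}}K\Big)\|\E\|_F^2 .
\]
\end{theorem}

\begin{proof}
Let $\sigma$ be the permutation, let $\delta=\|\E\|_F^2-\|\E_+\|_F^2$, and choose $\Z\in V$ with $\M*\Z=\E$. Since $\cP_{\sigma(i)}*\E=\cP_{\sigma(i)}*\cU_i$, the identity \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
\|\E\|_F^2=\sum_i\langle\cU_i,\cP_{\sigma(i)}*\Z\rangle\le\sqrt{\delta\,\Xi},\qquad
\Xi=\sum_{i,j}(Q^{-1})_{ij}\langle\cP_{\sigma(i)}*\Z,\cP_{\sigma(j)}*\Z\rangle .
\]
Let $\alpha$ and $\beta$ be the means of the diagonal and off-diagonal entries of $Q^{-1}$. Positive definiteness and \eqref{eq:loss} imply $|\beta|\le\alpha\le K$. Hence
\[
\mathbb E\,\Xi=(\alpha-\beta)\langle\Z,\M*\Z\rangle+\beta\|\M*\Z\|_F^2
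\le\Big(\frac{\alpha-\beta}\lambda+\beta\Big)\|\E\|_F^2
\le K\max\{1,2/\lambda\}\|\E\|_F^2 .
\]
The result follows from $\|\E\|_F^4\le\mathbb E\delta\cdot\mathbb E\,\Xi$.
\end{proof}

Finally, the dyadic sweep does not depend on linearity. A slice projection is an exact block minimization of a dual quadratic, and this quadratic may be replaced by
\[
\Phi(y)=f(y)+\sum_{i=1}^m\psi_i(y_i),\qquad y=(y_1,\dots,y_m).
\]
Here the blocks are finite-dimensional, $f$ is convex and differentiable on the whole space, and each $\psi_i$ is proper, closed and convex. A norm of the form $\|y\|^2=\sum_i\|y_i\|_{(i)}^2$, with arbitrary norms on the blocks, is called \emph{admissible} if
\begin{equation}\label{eq:smooth}
D(p,z):=f(p)-f(z)-\langle\nabla f(z),p-z\rangle\le\tfrac12\|p-z\|^2\qquad\text{for all }p,z .
\end{equation}
The proximal gradient step in this norm has the guaranteed decrease
\[
\Pi(y)=\max_v\Big\{\langle\nabla f(y),y-v\rangle-\tfrac12\|v-y\|^2+\sum_i\big(\psi_i(y_i)-\psi_i(v_i)\big)\Big\}.
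\]

\begin{theorem}\label{thm:convex}
Assume that the minimum of $\Phi$ over any one block is attained from every point of its domain. In Algorithm \ref{alg}, replace the projection at leaf $\{i\}$ by such a minimization over block $i$. Then, for every $y$ with $\Phi(y)<\infty$ and every admissible norm, the output $y^+$ satisfies
\begin{equation}\label{eq:convex}
\Phi(y)-\Phi(y^+)\ge\Pi(y)/C_m .
\end{equation}
Suppose further that $\Phi$ has minimizers. Let $r(y)$ be the distance to them in this norm, and let $e_k=\Phi(y^k)-\min\Phi$ after $k$ sweeps.
\begin{enumerate}
\item[\emph{(i)}] If $r\le R$ on $\{\Phi\le\Phi(y^0)\}$, then $e_k\le2C_m\max\{R^2,e_0\}/k$ for $k\ge1$.
\item[\emph{(ii)}] If $\Phi-\min\Phi\ge\mu r^2/2$ on this set, with $0<\mu\le1$, then $e_k\le(1-\mu/(4C_m))^ke_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The dual norm satisfies $\|g\|_*^2=\sum_i\|g_i\|_{(i),*}^2$. For fixed $z$, the function $D(\cdot,z)$ is nonnegative, and \eqref{eq:smooth} gives
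\[
D(v,z)\le D(p,z)+\langle\nabla f(p)-\nabla f(z),v-p\rangle+\tfrac12\|v-p\|^2 .
\]
Minimizing the right-hand side over $v$ yields the standard inequality
\begin{equation}\label{eq:coco}
D(p,z)\ge\tfrac12\|\nabla f(p)-\nabla f(z)\|_*^2 .
\end{equation}
Define
\[
g_J=\nabla f(\outp_J)-\nabla f(\inp_J),\qquad \beta_J=\tfrac12\|g_J\|_*^2,\qquad
\delta_J=\Phi(\inp_J)-\Phi(\outp_J).
\]

Consider the leaf $\{i\}$, with input $p$ and output $z$. Block $i$ has not been changed before, so $p_i=y_i$. By optimality, $\xi_i=-\nabla_if(z)$ lies in $\partial\psi_i(z_i)$. Hence
\[
\nu_i:=\psi_i(y_i)-\psi_i(z_i)-\langle\xi_i,y_i-z_i\rangle\ge0,
\]
and, for every $v_i$,
\begin{equation}\label{eq:psi}
\psi_i(y_i)-\psi_i(v_i)\le\nu_i+\langle\xi_i,y_i-v_i\rangle .
\end{equation}
As $p$ and $z$ differ only in block $i$, it holds that $\delta_{\{i\}}=D(p,z)+\nu_i$. By \eqref{eq:coco}, this is at least $\beta_{\{i\}}+\nu_i$.

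At an internal node, put $p=\inp_J$, $w=\outp_{J''}$ and $z=\outp_J=(1-\theta)p+\theta w$. Convexity of the $\psi_i$ and \eqref{eq:coco} give
\[
(1-\theta)\Phi(p)+\theta\Phi(w)-\Phi(z)\ge(1-\theta)D(p,z)+\theta D(w,z)\ge(1-\theta)\beta_J .
\]
Since $\Phi(p)-\Phi(w)=\delta_{J'}+\delta_{J''}$, the hypotheses of Lemma \ref{lem:tree}(ii) hold.

By Lemma \ref{lem:tree}(i), $\nabla_if(y)+\xi_i=-\sum_{J\in\Gamma_i}(g_J)_i$. Thus, with $\xi=(\xi_1,\dots,\xi_m)$,
\[
\tfrac12\|\nabla f(y)+\xi\|_*^2\le\frac{d+1}2\sum_J\sum_i\|(g_J)_i\|_{(i),*}^2=(d+1)\sum_J\beta_J .
\]
Inserting \eqref{eq:psi} into the definition of $\Pi$ now gives
\[
\Pi(y)\le\tfrac12\|\nabla f(y)+\xi\|_*^2+\sum_i\nu_i\le C_m\delta_{[m]},
\]
which proves \eqref{eq:convex}.

For the rates, take $v=y^k+t(y^*-y^k)$, where $y^*$ is a nearest minimizer and $t\in[0,1]$. Convexity gives $\Pi(y^k)\ge te_k-t^2r(y^k)^2/2$. The $e_k$ are nonincreasing, and they may be assumed positive. In case (i), let $\Lambda=\max\{R^2,e_0\}$ and $t=e_k/\Lambda$. Then $e_{k+1}\le e_k-e_k^2/(2C_m\Lambda)$, so $1/e_k$ increases by at least $1/(2C_m\Lambda)$ per sweep. In case (ii), $t=\mu/2$ gives $\Pi(y^k)\ge\mu e_k/4$.
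\end{proof}

The algorithm in Theorem \ref{thm:convex} uses no norm or smoothness constant, so the bounds hold for all admissible norms simultaneously. The theorem covers exact coordinate descent for the Lasso. It also covers Bregman--Kaczmarz sweeps with exact steps for tensor recovery, where a finite $1$-strongly convex function $\varphi$ is minimized subject to \eqref{eq:sys}. In that case $f(\Y)=\varphi^*(\A^T*\Y)-\langle\B,\Y\rangle$, and each invertible admissible weight gives the admissible norm $\|(\W^T)^{-1}*\Y\|_F$. For $\varphi=\frac12\|\cdot\|_F^2$, inequality \eqref{eq:convex} becomes \eqref{eq:main}, since invertible weights are dense among the admissible ones. By Theorem \ref{thm:exact}, the order of $C_m$ in \eqref{eq:convex} is therefore optimal among one-pass sweeps with fixed coefficients.

\section{Examples}\label{sec4}

In this section, the dyadic sweep is compared with the relaxed, residual-based and randomized Kaczmarz methods. All quantities are obtained analytically; no timings are reported.

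\begin{example}
The sweep with relaxation parameters $\omega_i$ and no momentum has $h_{ij}=\omega_j$ for $j<i$. Then $H^TQH=\mathrm{diag}(\omega_i(2-\omega_i))$. By Theorem \ref{thm:exact}, the loss is finite exactly when all $\omega_i\in(0,2)$, and
\[
K=\max_i\Big\{\frac1{\omega_i(2-\omega_i)}+\sum_{j<i}\frac{\omega_j}{2-\omega_j}\Big\}.
\]
The classical sweep thus has $K=m$. In general the first term forces $\omega_j\ge1/(2K)$, and the second then gives $K\ge(m-1)/(4K)$. The choice $\omega_i=m^{-1/2}$ gives $K\le2\sqrt m$. The losses are collected in Table \ref{tab}, which shows that fixed relaxation alone cannot make the loss logarithmic.

\begin{table}[!htbp]
\centering
\caption{Loss of one-pass sweeps whose coefficients depend only on $m$.}\label{tab}
\begin{tabular}{ll}
\hline
Sweep & Loss\\
\hline
Classical Kaczmarz & $m$\\
Best relaxation parameters & between $\frac12\sqrt{m-1}$ and $2\sqrt m$\\
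Algorithm \ref{alg} & at most $\mathrm e(\lceil\log_2m\rceil+1)^2$\\
Best momentum coefficients & $\tau_m^2=(\pi^{-1}\ln m+O(1))^2$\\
\hline
\end{tabular}
\end{table}
\end{example}

\begin{example}
One tensor can be slow for both the classical sweep and the unweighted residual-based method. Let $m$ be even, $0<\varepsilon\le1/m$ and $\phi=m\varepsilon/2$. Put
\[
A=A(u,\varepsilon),\quad u_i=\min\{i,m-i\},\qquad
A'=A(u',\varepsilon),\quad u'=(0,\dots,0,m/2)^T .
\]
Let $\A\in\R^{m\times2\times2}$ have the frontal slices $(A+A')/2$ and $(A-A')/2$. Its Fourier slices are $A$ and $A'$, so all horizontal slices are already normalized. Each of the two matrices contains two rows at angle $\phi$, and the two frequencies can be weighted independently. Hence $\kappa_*^{-1}\ge m\varepsilon/4$, and every dyadic sweep multiplies the squared error by at most
\[
1-\frac{m^2\varepsilon^2}{16C_m}.
\]

For the classical sweep, take the error $(1,0)^T$ at the first frequency and zero at the second. Each projection turns it by the angle $\varepsilon$, and after $m$ projections it returns to its initial direction. The factor of the squared error in every sweep is $\cos^{2m}\varepsilon\ge1-m\varepsilon^2$.

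For the residual-based method, take an error at the second frequency that attains equality in the Kantorovich inequality for $N=A'^TA'$. Successive errors are $N$-orthogonal, so in the plane they alternate between two directions. The factor of each step is the squared cosine of the angle between these directions. It therefore always equals
\[
1-\frac{4\det N}{(\operatorname{tr}N)^2}=1-\frac{4(m-1)\sin^2\phi}{m^2}\ge1-m\varepsilon^2 .
\]
Thus the worst-case relative decrease of the dyadic sweep is at least $m/(16C_m)$ times that of either method, and this ratio tends to infinity with $m$.
\end{example}

\begin{example}
The random permutation in Theorem \ref{thm:random} cannot be omitted. Let $m$ be even and $u=s_{m/2+1}$. The matrix $A(u,\varepsilon)$ consists of two groups of $m/2$ equal rows, so $\lambda=\frac m2(1-\cos\varepsilon)\sim m\varepsilon^2/4$. By Lemma \ref{lem:plane} and \eqref{eq:step}, every sweep \eqref{eq:gen} in the given order decreases the squared norm of the error $(1,0)^T$ by at most $\varepsilon^2+O(\varepsilon^3)$. No fixed momentum coefficients can therefore avoid a loss of order $m$ against random sampling. This is why $\kappa_*^{-2}$, rather than $\lambda$, is the benchmark for a prescribed order.
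\end{example}

\section{Conclusion}\label{sec5}

For consistent tensor systems, a cyclic sweep with dyadic momentum attains the guaranteed decrease of the best weighted residual-based step up to a factor $O(\log^2m)$, in any order and without computing weights. Among one-pass sweeps with coefficients depending only on $m$, the optimal factor is exactly $\tau_m^2$. The same dyadic construction brings exact cyclic block minimization of composite convex functions within $O(\log^2m)$ of the proximal gradient guarantee in every admissible block norm. The lower bounds do not cover coefficients adapted to the data or memory carried between sweeps, and the smallest loss attainable with a fixed number of stored iterates is left open.

\end{document}
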